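\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\op}{\mathrm{op}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Lossless Renormalized Pruning and Its Critical Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Renormalized pruning deletes the small weights of a trained network and multiplies the others by a scalar. We ask when such scalars can undo the pruning completely as the width $n$ grows. For one hidden layer with a nonlinear activation, we prove that this is possible at every sparsity if and only if the initialization is Gaussian and the activation is a sinusoid. For trained sine--cosine networks with $L$ hidden layers, we prove that there is a sharp critical density, $1/(2\log_L n\,\log_{L+1}n)$, where $\log_j$ is the $j$-fold iterated logarithm. Above it, explicit scalars recover the dense network without data or retraining. Below it, no scalars do, even after a single step of training.
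\end{abstract}

\section{Introduction}

Rawson \cite{rawson} proposed multiplying a pruned network's weights by the ratio of its parameter counts before and after pruning, and reported large gains in accuracy. His error bound vanishes when the coefficients and the features concentrate, that is, when the neurons are nearly copies of one another. Randomly initialized neurons are far from that. For which trained networks can some renormalization remove the entire error of magnitude pruning, and down to what density?

Earlier guarantees leave this open. Qian and Klabjan \cite{qian} treat independent weights and remove a vanishing fraction of them. El Cheairi, Gamarnik and Mazumder \cite{egm} remove a constant fraction from trained wide networks, using a randomized greedy mask chosen with the data. Rescaling at initialization preserves signal propagation \cite{hayou} or the tangent kernel \cite{yangwang}. The closest work is that of Koyuncu \cite{koyuncu}, who renormalizes magnitude pruned wide random networks to restore second moments and quantifies how the remaining distortion accumulates with depth. Here the network is trained, the mask is the plain magnitude mask, and both the output error and the density tend to zero.

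Section 2 contains the method and three theorems, Section 3 evaluates the scalars, and Section 4 concludes. All proofs are in the appendix.

\section{Method and Theoretical Results}

We use Fourier features \cite{rahimi} in every layer. For an input $x^0=\xi\in\{\pm1\}^n$ and a fixed depth $L$, let
\[
h^\ell=W^\ell x^{\ell-1}+b^\ell\in\R^n,\qquad
x^\ell=(\cos h^\ell,\sin h^\ell)\in\R^{2n},\qquad
\Phi(\xi)=\tfrac1n\langle a,x^L\rangle .
\]
Note that $\|x^\ell\|^2=n$ for every $\ell$. The trained matrices are $W^\ell=G^\ell/\sqrt n+\Delta^\ell$, where the initial matrices $G^\ell$ have independent standard Gaussian entries.

A \emph{training method of budget $r\ge1$} is any adaptive, possibly randomized algorithm that sees each $G^\ell$ only through at most $r$ products $G^\ell q$ or, when $\ell\ge2$, $(G^\ell)^\top q$. It returns the $\Delta^\ell$, the $b^\ell$ and $a$. For some constant $B$, with probability tending to one, we require
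\begin{equation}\label{eq:train}
\|\Delta^\ell\|_F\le B,\qquad \|a\|\le B\sqrt n,\qquad \|a\|_\infty\le B\log n .
\end{equation}
This includes $r/2$ steps of stochastic gradient descent in the feature learning scaling of \cite{yanghu}, on any data. Take a Lipschitz loss, a readout with bounded initial entries, and step sizes $\eta_t$ for matrices and $n\eta_t$ for vectors, with $\sum_t\eta_t=O(1)$. Then $\|a\|_\infty$ stays bounded, and step $t$ changes $W^\ell$ by $O(\eta_t\prod_{j>\ell}\|W^j\|_\op)$ in Frobenius norm. Downward induction on $\ell$ gives \eqref{eq:train}.

Pruning deletes the matrix entries of magnitude at most $\tau/\sqrt n$. The $O(n)$ biases and readout weights are kept. Let $T(t)=t\,\mathbf 1\{|t|>\tau\}$ and let $Z$ be standard Gaussian with density $\varphi$. The \emph{density} and the \emph{retained energy} are
\[
p=\Pr(|Z|>\tau),\qquad \lambda=\E\,T(Z)^2=p+2\tau\varphi(\tau).
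\]
The fraction of trained weights that survive is $p+O_P(n^{-1/3})$. Indeed, only $O_P(n^{5/3})$ entries of $\sqrt n\Delta^\ell$ exceed $n^{-1/3}$ in magnitude, and only $O_P(n^{5/3})$ entries of $G^\ell$ are that close to $\pm\tau$.

A \emph{renormalization} multiplies each pruned matrix, each bias vector and the readout by its own positive, nonrandom scalar. Call the resulting network $\widehat\Phi$. The renormalization is \emph{lossless} if, for every $\delta>0$,
\[
\max_\xi\ \Pr\big(|\widehat\Phi(\xi)-\Phi(\xi)|>\delta\big)\to0\qquad\text{as }n\to\infty .
\]

\begin{algorithm}[h]
\caption{Lossless Renormalized Pruning}\label{algo}
\KwIn{trained network $(W^\ell,b^\ell)_{\ell\le L}$, $a$; threshold $\tau$}
\KwOut{sparse network $\widehat\Phi$}
$\lambda=\E\,T(Z)^2$ and $\gamma_0=1$\;
\For{$\ell=1,\dots,L$}{
 delete the entries of $W^\ell$ of magnitude at most $\tau/\sqrt n$\;
 multiply $W^\ell$ by $\gamma_{\ell-1}/\lambda$\;
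 $\gamma_\ell=\exp\big((\gamma_{\ell-1}^2/\lambda-1)/2\big)$\;
}
multiply $a$ by $\gamma_L$\;
\end{algorithm}

Two known ideas motivate Algorithm \ref{algo}. First, thresholding a Gaussian shrinks it by $\lambda$ and adds uncorrelated noise \cite{bussgang}. See \cite{feldman} for a matrix version with a fixed low rank signal, and \cite{malinovskii} for Gaussian noise as a model of weight compression. Second, Gaussian noise multiplies the mean of an exponential by a constant, which can be divided out \cite{stefanski}. The difficulty is that the weights have been trained, and that the errors must stay small after amplification by $\gamma_L$, which can be nearly $\sqrt n$.

Write $\log_j$ for the natural logarithm iterated $j$ times, and set
\[
p_L^*(n)=\frac1{2\,\log_L n\,\log_{L+1}n}.
\]

\begin{theorem}\label{thm:1}
Fix $L\ge1$ and $\epsilon>0$, and let $p\ge(1+\epsilon)p_L^*(n)$. Let $r\le n^{1/5}$ if $L\ge2$, and $r=n^{o(1)}$ if $L=1$. Then Algorithm \ref{algo} is lossless for every training method of budget $r$.
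\end{theorem}

In particular, every fixed sparsity can be reached at every fixed depth. The threshold is sharp, including its constant, and other scalars cannot lower it.

\begin{theorem}\label{thm:2}
Fix $L\ge1$ and $\epsilon\in(0,1)$, and let $0<p\le(1-\epsilon)p_L^*(n)$. Start with zero biases and zero readout, and take one gradient step with $\eta_1=1$ on the loss $-\Phi(\xi_0)$, for any input $\xi_0$. Then no renormalization is lossless, however its scalars depend on $n$.
\end{theorem}

The sinusoid and the Gaussian are also forced. Consider one hidden layer with a general activation,
\[
\Phi(\xi)=\frac1n\sum_{k=1}^n a_k\,\sigma\big((W\xi)_k+b_k\big),\qquad W=G/\sqrt n+\Delta .
\]
Assume that $\sigma$ is Lipschitz, not affine, and $C^1$ outside a finite set. Let the entries of $G$ be independent copies of a subexponential variable $g$ of variance one. Assume that its density $f$ is even and bounded, positive and continuous on $(-A,A)$, and zero elsewhere, with $0<A\le\infty$. This includes uniform and Laplace initialization. In this setting $p=\Pr(|g|>\tau)$ and $\lambda=\E\,T(g)^2$.

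\begin{theorem}\label{thm:3}
The following are equivalent.
\begin{enumerate}
\item[(a)] For every fixed $\tau\in(0,A)$ and every training method of budget $r\le n^{1/5}$, some renormalization with scalars independent of $n$ is lossless.
\item[(b)] The variable $g$ is standard Gaussian, and $\sigma(h)=s\sin(\omega h+\phi)$ for constants $s,\omega,\phi$.
\end{enumerate}
If the property in (a) holds at even one $\tau$, then $\sigma$ extends to an entire function. Hence it holds at no $\tau$ for ReLU or $\tanh$. For Gaussian $g$ and $\sigma=\erf$, it holds exactly when $\lambda>2/3$.
\end{theorem}

The initialization matters because pruning scales the random part of the weights by $\lambda$ and the learned part by $\kappa=p+2\tau f(\tau)$. The gain $\kappa$ corresponds to the one found in \cite{feldman} for signals independent of the noise. One scalar has to correct both parts, and $\kappa=\lambda$ is an instance of Stein's Gaussian identity \cite{stein}.

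\section{Numerical Results}

Table \ref{tab} evaluates the formulas in Algorithm \ref{algo}. No networks were trained for this paper. In the first layer, the count ratio $1/p$ of \cite{rawson} is replaced by the smaller energy ratio $1/\lambda$. The later scalars are mild at moderate sparsity and grow as a tower of exponentials at high sparsity. The critical density is where $\gamma_L$ reaches $\sqrt n$, so that $n$ neurons can no longer average out the amplified noise. For comparison, the condition $\lambda>2/3$ for $\erf$ means sparsity below about $79\%$, however wide the network is.

\begin{table}[h]
\centering
\begin{tabular}{rrrrrr}
\toprule
Sparsity & $1/p$ & $1/\lambda$ & $\gamma_1$ & $\gamma_2$ & $\gamma_3$\\
\midrule
50\% & 2 & 1.08 & 1.04 & 1.08 & 1.14\\
75\% & 4 & 1.38 & 1.21 & 1.67 & 4.16\\
90\% & 10 & 2.28 & 1.89 & 35.8 & $>10^{600}$\\
99\% & 100 & 11.8 & 225 & $>10^{600}$ & $>10^{600}$\\
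\bottomrule
\end{tabular}
\caption{The count ratio and the scalars of Algorithm \ref{algo}.}\label{tab}
\end{table}

\section{Conclusion}

Renormalization can remove the whole error of magnitude pruning from a trained deep network whose neurons do not concentrate. For sine--cosine networks we found the scalars and the critical density at every depth. For one hidden layer we showed that only Gaussian initialization with a sinusoid allows this at every sparsity. Thus the gains reported for ReLU in \cite{rawson} cannot be strengthened to exact recovery in this model. Our results are asymptotic, and Table \ref{tab} shows that deep, very sparse networks need unrealistic widths. The impossibility results do not cover scalars fitted to the realized random weights.

\appendix
\section{Appendix}

Scalar functions act entrywise, $i=\sqrt{-1}$, and $C$ is a constant independent of $n$ that may change between lines. For Gaussian initialization put $R(t)=T(t)-\lambda t$. Then
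\[
|R(t)|\le|t|,\qquad \E R(Z)=\E ZR(Z)=0,\qquad \E R(Z)^2=\nu^2:=\lambda(1-\lambda).
\]
Also $\lambda$ increases with $p$, and the Gaussian tail estimate gives $\lambda\sim2p\log(1/p)$ as $p\to0$. So for each constant $t>0$,
\begin{equation}\label{eq:plambda}
p=t\,p^*_L(n)\quad\Longrightarrow\quad\lambda\sim t/\log_Ln .
\end{equation}

\begin{lemma}\label{lem:cf}
Let $X\in\R^m$ be Gaussian with mean $\mu$ and covariance $\Sigma\preceq I$, and let $d=\tr(I-\Sigma)$. There is an absolute constant $C$ such that, for all $\tau$ and all $u,w\in\R^m$,
\[
\Big|\E e^{i\langle u,X\rangle+i\langle w,R(X)\rangle}-e^{-\nu^2\|w\|^2/2}\,\E e^{i\langle u,X\rangle}\Big|
\le C\|w\|_\infty\big(\|\mu\|^2+d\log(em)+\|u\|^2+\|w\|^2\big).
\]
\end{lemma}

\begin{proof}
Condition on one coordinate, with variance $v$ and vector $z$ of covariances with the others. The remaining covariance is again at most $I$. Its deficiency $d$ changes by $-(1-v)+\|z\|^2/v$, where the last term is absent if $v=0$. This change is nonpositive, because $\Sigma^2\preceq\Sigma$ gives $v^2+\|z\|^2\le v$.

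Now reveal the coordinates one at a time, always taking the one of largest conditional variance. This order is nonrandom. With $k$ coordinates left, the chosen variance is at least $1-d/k$. After relabeling, $X_j=m_j+\sqrt{v_j}Z_j$, where the $Z_j$ are independent standard Gaussians, $v_j$ is nonrandom, and $m_j$ is an affine function of $Z_1,\dots,Z_{j-1}$. Since $\E m_j^2\le\mu_j^2+1-v_j$,
\begin{equation}\label{eq:def}
\sum_j\E(m_j^2+1-v_j)\le\|\mu\|^2+2d\log(em).
\end{equation}
Moreover $\langle u,X\rangle=\langle u,\mu\rangle+\sum_j\beta_jZ_j$, where $\beta$ is nonrandom and $\|\beta\|^2=u^\top\Sigma u\le\|u\|^2$.

For real $y,s,t$ and $v\in[0,1]$, put $\delta=y^2+1-v+s^2$. We claim that
\begin{equation}\label{eq:step}
\big|\E e^{isZ+itR(y+\sqrt vZ)}-e^{-s^2/2-\nu^2t^2/2}\big|\le C|t|(\delta+t^2).
\end{equation}
If $\delta>1/2$, both terms are within $C|t|(1+|y|)\le C'|t|\delta$ of $e^{-s^2/2}$. On the convex region $\delta\le1/2$, consider
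\[
\psi_k(y,v,s)=\E\big[e^{isZ}R(y+\sqrt vZ)^k\big]
=\int R(x)^k\,e^{is(x-y)/\sqrt v}\,\varphi\Big(\frac{x-y}{\sqrt v}\Big)\frac{dx}{\sqrt v},\qquad k=1,2 .
\]
Their derivatives of order at most two are bounded by an absolute constant, since $|R(x)|\le|x|$. At $(0,1,0)$ we have $\psi_1=\partial_y\psi_1=\partial_s\psi_1=0$ and $\psi_2=\nu^2$. Hence $\psi_1=O(\delta)$ and $\psi_2=\nu^2e^{-s^2/2}+O(\sqrt\delta)$. Expanding to second order in $t$ bounds the left side of \eqref{eq:step} by $C(|t|\delta+t^2\sqrt\delta+|t|^3)$, which proves the claim.

Replace the factors $e^{i\beta_jZ_j+iw_jR(X_j)}$ by the constants $e^{-\beta_j^2/2-\nu^2w_j^2/2}$, starting from the last. All factors have modulus at most one. So \eqref{eq:step}, applied conditionally on $Z_1,\dots,Z_{j-1}$, bounds the cost of the $j$th replacement. Summing with \eqref{eq:def} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
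By \eqref{eq:plambda}, $1/\lambda\le(1-\epsilon')\log_Ln$ for some $\epsilon'>0$ and all large $n$. Fix an input $\xi$. All bounds below are uniform in $\xi$.

\emph{Conditioning on training.}
Run the training method, then evaluate the dense network at $\xi$. This uses at most $r+1$ products per layer. The \emph{transcript} consists of the method's random coins and all these products. It determines $a$ and all $\Delta^\ell,b^\ell,h^\ell,x^\ell$.

We use Gaussian conditioning as in \cite{bolthausen,bayati}. Given the transcript, the layers are independent, and each $G=G^\ell$ is the known matrix $G-QG\Pi$ plus a term distributed as $QG'\Pi$. Here $G'$ is a fresh Gaussian matrix, and $Q,\Pi$ project orthogonally away from the left and right query vectors. This follows by induction on the queries. A new right query $q$ with $\Pi q\ne0$ reveals exactly $QG'z$, where $z=\Pi q/\|\Pi q\|$, and this is independent of $QG'(\Pi-zz^\top)$. Left queries are symmetric.

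Thus, conditionally, $X:=\sqrt nW^\ell$ has the form
\[
X=D+QG'\Pi,\qquad D=\sqrt n\Delta^\ell+G-QG\Pi,\qquad \Pi x^{\ell-1}=0 .
\]
Both projections have corank at most $r+1$. The matrix $G-QG\Pi$ has rank $O(r)$ and operator norm at most $2\|G\|_\op$. So with probability tending to one, the transcript satisfies \eqref{eq:train} and, in every layer,
\[
\|D\|_\op\le C\sqrt n,\qquad \|D\|_F^2\le Crn .
\]
Fix such a transcript. All expectations in the rest of this proof are conditional on it.

\emph{One layer.}
Hats denote the activations of $\widehat\Phi$. Put $u^\ell=(\gamma_\ell\widehat x^\ell-x^\ell)/\sqrt n$. Then $u^0=0$ and
\[
\widehat\Phi(\xi)-\Phi(\xi)=\langle a,u^L\rangle/\sqrt n .
\]
In layer $\ell$, abbreviate $\gamma=\gamma_{\ell-1}$, $u=u^{\ell-1}$ and $w=\gamma\widehat x^{\ell-1}/(\lambda\sqrt n)$. We have $\|u\|\le2\gamma$, $\|w\|=\gamma/\lambda$ and $\|w\|_\infty\le\gamma/(\lambda\sqrt n)$. Writing $X_k$ for row $k$,
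\[
\zeta_k:=\widehat h^\ell_k-h^\ell_k=\langle u,X_k\rangle+\langle w,R(X_k)\rangle .
\]
Identifying $\R^{2n}$ with $\mathbb C^n$, we get $u^\ell_k=e^{ih^\ell_k}(\gamma_\ell e^{i\zeta_k}-1)/\sqrt n$.

Let $\E'$ average over layer $\ell$ only. Row $X_k$ has mean $D_k$ and covariance $Q_{kk}\Pi$. Set
\[
S_k=\|D_k\|^2+\big(n(1-Q_{kk})+r\big)\log n,\qquad e_k=C(\gamma/\lambda)^3S_k/\sqrt n ,
\]
and note that $\frac1n\sum_kS_k\le Cr\log n$. Lemma \ref{lem:cf} gives
\[
\Big|\E'e^{i\zeta_k}-\exp\Big(i\langle D_k,u\rangle-\tfrac12Q_{kk}\|\Pi u\|^2-\tfrac12\gamma^2(1/\lambda-1)\Big)\Big|\le e_k .
\]
Let $s=\|(I-\Pi)u\|$. The unit vector $x^{\ell-1}/\sqrt n$ lies in the kernel of $\Pi$, and $\|x^{\ell-1}/\sqrt n+u\|=\gamma$. Therefore $\|\Pi u\|^2$ is within $2s+s^2$ of $\gamma^2-1$. Since $\gamma_\ell^{-1}=\exp(-(\gamma^2/\lambda-1)/2)$ and $\min(1,s+s^2/2)\le2s$,
\begin{equation}\label{eq:mean}
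|\E'e^{i\zeta_k}-\gamma_\ell^{-1}|\le e_k+|\langle D_k,u\rangle|+(1-Q_{kk})\|u\|^2+2\|(I-\Pi)u\| .
\end{equation}
For $j\ne k$, apply Lemma \ref{lem:cf} to $(X_j,X_k)$ with the vectors $(u,-u)$ and $(w,-w)$. The covariance of this pair is at most $I$, and the deficiencies of the two rows add. The linear parts have covariance $Q_{jk}\|\Pi u\|^2$. Hence
\begin{equation}\label{eq:cov}
|\E'e^{i(\zeta_j-\zeta_k)}-\E'e^{i\zeta_j}\,\E'e^{-i\zeta_k}|\le C(e_j+e_k)+|Q_{jk}|\,\|u\|^2 .
\end{equation}

\emph{The case $L=1$.}
Here $u=0$ and $Q=I$, so the rows are independent. By \eqref{eq:train} and \eqref{eq:mean}, the error $\widehat\Phi(\xi)-\Phi(\xi)$ has mean $O(\gamma_1\lambda^{-3}r(\log n)^2/\sqrt n)$ and variance $O(\gamma_1^2/n)$. Both tend to zero, because $\gamma_1\le n^{(1-\epsilon')/2}$ and $r=n^{o(1)}$.

\emph{The case $L\ge2$.}
The numbers $t_\ell=\log\gamma_\ell^2$ satisfy $t_1\le(1-\epsilon')\log_Ln$ and $t_\ell\le e^{t_{\ell-1}}\log_Ln$. By induction, $t_\ell=o(\log_{L-\ell+1}n)$ for $2\le\ell\le L$. So $1/\lambda$ and all the $\gamma_\ell$ are $n^{o(1)}$.

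We prove by induction on $\ell$ that there is $\theta_\ell>0$ such that, for every nonrandom real matrix $M$,
\begin{equation}\label{eq:ind}
\|M\|_\op=O(1),\quad\|M\|_F^2=O(r)\quad\Longrightarrow\quad\E\|Mu^\ell\|^2=O(n^{-\theta_\ell}).
\end{equation}
This is trivial for $\ell=0$. For the step, split $u^\ell=\E'u^\ell+z$. First,
\[
\|\E'u^\ell\|^2\le\frac{2\gamma_\ell^2}{n}\sum_k|\E'e^{i\zeta_k}-\gamma_\ell^{-1}|
\le n^{o(1)}\Big(\frac r{\sqrt n}+\frac{\|Du\|}{\sqrt n}+\|(I-\Pi)u\|\Big)
\]
by \eqref{eq:mean}. The induction hypothesis, applied to $D/\sqrt n$ and $I-\Pi$, bounds the expectation of this by a negative power of $n$.

Second, let $H=\E'zz^*$. The left side of \eqref{eq:cov} is a covariance of variables of modulus one, so it is at most one. Its square is therefore at most $C(e_j+e_k)+2Q_{jk}^2\|u\|^4$. Since $\sum_{j\ne k}Q_{jk}^2\le r+1$,
\[
\|H\|_F^2\le n^{o(1)}\,r/\sqrt n\le n^{-3/10+o(1)} .
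\]
Write $M=(M_1\ M_2)$ and $N=M_1-iM_2$, so that $Mz=\operatorname{Re}(Nz)$. Then
\[
\E'\|Mz\|^2\le\tr(N^*NH)\le\|N\|_\op\|N\|_F\|H\|_F\le n^{1/10-3/20+o(1)} .
\]
This proves \eqref{eq:ind}. Taking $\ell=L$ and $M=a^\top/\sqrt n$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
The readout starts at zero, so the gradient step changes only the readout, to $a=x^L(\xi_0)$. For $\rho\in[-1,1]$, choose an input $\xi$ with $\langle\xi,\xi_0\rangle/n=\rho+O(1/n)$, taking $\xi=\pm\xi_0$ when $\rho=\pm1$. The law of large numbers, applied layer by layer, gives
\[
\Phi(\xi)\to K_L(\rho)\ \text{ in probability},\qquad K_0(\rho)=\rho,\quad K_\ell=e^{K_{\ell-1}-1}.
\]
Suppose that matrix scalars $c_1,\dots,c_L$ and a readout scalar $c$ are lossless. We pass to subsequences freely. Note that $p,\lambda\to0$.

Let $q_\ell=\langle x^\ell(\xi_0),\widehat x^\ell(\xi)\rangle/n$, so that $\widehat\Phi(\xi)=cq_L$. Given the earlier layers, $q_\ell$ is the average of $n$ independent copies of $\cos Y$, where
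\[
Y=\sum_jY_j,\qquad Y_j=s_jT(Z_j)-t_jZ_j,\qquad s=\frac{c_\ell\,\widehat x^{\ell-1}(\xi)}{\sqrt n},\qquad t=\frac{x^{\ell-1}(\xi_0)}{\sqrt n}.
\]
The $Y_j$ are independent and symmetric, so the conditional mean of $q_\ell$ is $\pi_\ell=\prod_j\E\cos Y_j$.

\emph{The readout scalar is $o(\sqrt n)$.}
Put $\delta_j=1-\E\cos(s_jT(Z))\le2p$. Because $T$ vanishes on $[-\tau,\tau]$ and $p\le\lambda$,
\[
\big|\operatorname{Cov}(\cos s_jT(Z),\cos t_jZ)\big|\le\lambda t_j^2,\qquad
\big|\E[\sin s_jT(Z)\,\sin t_jZ]\big|\le|t_j|\sqrt{2\lambda\delta_j},
\]
the second by Cauchy--Schwarz. Thus $\E\cos Y_j=(1-\delta_j)e^{-t_j^2/2}+O(\lambda t_j^2+|t_j|\sqrt{\lambda\delta_j})$, which tends to one uniformly. Let $U_\ell=-\sum_j\log(1-\delta_j)\ge\sum_j\delta_j$. Using $\|t\|=1$, we get
\begin{equation}\label{eq:logpi}
\log\pi_\ell=-U_\ell-\tfrac12+O\big(\lambda+\sqrt{\lambda U_\ell}\big).
\end{equation}
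In particular $0<\pi_\ell\le e^{-1/2+o(1)}$. The factors of $\E\cos2Y$ also tend to one uniformly, so $\E\cos2Y>0$. Hence $\operatorname{Var}(\cos Y)\ge\frac12-e^{-1}-o(1)>0.1$.

By the Berry--Esseen theorem, $cq_L$ lies in a given interval of length $\delta$ with probability at most $C\delta\sqrt n/c+C/\sqrt n$. Since $cq_L$ converges in probability to a constant, and $q_L=\pi_L+O_P(n^{-1/2})$, it follows that
\begin{equation}\label{eq:c}
c=o(\sqrt n),\qquad c\,\pi_L\to K_L(\rho)\ \text{ in probability}.
\end{equation}

\emph{Very small densities.}
Suppose $\lambda\log n\to0$. By \eqref{eq:c}, $\pi_L\ge n^{-1/2}$ with probability tending to one. Then \eqref{eq:logpi} gives $U_L=O(\log n)$, and its error term is $o(1)$. So $c\,e^{-U_L-1/2}\to K_L(\rho)$ in probability. But $U_L$ has the same law for $\xi=\xi_0$ and $\xi=-\xi_0$. For $L=1$ this holds because cosine is even, and for $L\ge2$ we replace $G^1$ by $-G^1$. This contradicts $K_L(1)\ne K_L(-1)$. We may therefore assume that $\lambda\log n$ is bounded below, so that $\tau^2=O(\log\log n)$.

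\emph{A nonrandom recursion.}
Set
\[
\alpha_\ell=\lambda c_\ell,\qquad V_\ell=\lambda c_\ell^2\ge\alpha_\ell^2,\qquad F_\ell(y)=\exp\big(\alpha_\ell y-(1+V_\ell)/2\big).
\]
Then $F_\ell(q_{\ell-1})=\exp(-\E Y^2/2)$. On $[-1,1]$,
\begin{equation}\label{eq:F}
0<F_\ell\le e^{-(\sqrt{V_\ell}-1)^2/2}\le1,\qquad 0<F'_\ell\le C .
\end{equation}
We claim that $\pi_\ell=F_\ell(q_{\ell-1})+O(n^{-1/2})$. If $c_\ell\le n^{1/8}$, comparing $\E\cos Y_j$ with $\exp(-\E Y_j^2/2)$ bounds the difference by $C\sum_j\E Y_j^4\le C(1+c_\ell^4)/n$. If $c_\ell>n^{1/8}$, use
\[
\delta_j\ge\varphi(\tau+1)\int_\tau^{\tau+1}(1-\cos s_jz)\,dz\ge n^{-o(1)}\min(1,s_j^2).
\]
Then $U_\ell$ and $V_\ell$ are both at least $n^{1/4-o(1)}$. By \eqref{eq:logpi} and \eqref{eq:F}, both $\pi_\ell$ and $F_\ell$ are below $n^{-1/2}$, and the claim follows.

Put $\widehat K_\ell=F_\ell\circ\dots\circ F_1$ and $\widehat K_0(\rho)=\rho$. The claim and \eqref{eq:F} give $q_L=\widehat K_L(\rho)+O_P(n^{-1/2})$. As $c=o(\sqrt n)$,
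\begin{equation}\label{eq:match}
c\,\widehat K_L(\rho)\to K_L(\rho)\qquad\text{for every }\rho\in[-1,1].
\end{equation}

\emph{The scalars must form a tower.}
Let $J_d(y)=(e^{dy}-1)/(e^d-1)$, with $J_0(y)=y$. Let $d_\ell=\alpha_\ell(\widehat K_{\ell-1}(1)-\widehat K_{\ell-1}(0))>0$. By induction on the layers and \eqref{eq:match},
\[
J_{d_L}\circ\dots\circ J_{d_1}(\rho)=\frac{\widehat K_L(\rho)-\widehat K_L(0)}{\widehat K_L(1)-\widehat K_L(0)}\ \longrightarrow\ \Psi(\rho):=\frac{K_L(\rho)-K_L(0)}{K_L(1)-K_L(0)} .
\]
Pass to limits $d_\ell\to d_\ell^*\in[0,\infty]$. Each $J_d$ is increasing, and $J_d(y)\le y$ on $[0,1]$. So the composition at $\rho=1/2$ is at most $J_{d_\ell}(1/2)$ for each $\ell$. Since $\Psi(1/2)>0$, every $d^*_\ell$ is finite. Thus $J_{d^*_L}\circ\dots\circ J_{d^*_1}=\Psi$ on $[0,1]$, and by analyticity on all of $\R$.

Now let $\rho\to\infty$. We have $\log_L\Psi(\rho)=\rho+O(1)$. Suppose exactly $j$ of the $d_\ell^*$ are nonzero, the first being $d$. Here $j\ge1$, as $\Psi$ is not the identity. The $j$-fold logarithm of the composition is $d\rho+O(1)$. Hence $j=L$ and $d_1^*=1$.

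Since $d_1=\alpha_1$, we get $V_1=\alpha_1^2/\lambda\sim1/\lambda$. By \eqref{eq:plambda}, $V_1\ge(1+\epsilon)\log_Ln$ for large $n$. Put $V_{L+1}=c^2$. For $1\le\ell\le L$, the product $\sqrt{V_{\ell+1}}\,\widehat K_\ell(1)$ is bounded away from zero: it is at least $d_{\ell+1}$ when $\ell<L$, and \eqref{eq:match} covers $\ell=L$. So \eqref{eq:F} gives
\[
V_{\ell+1}\ge C^{-1}e^{(\sqrt{V_\ell}-1)^2}.
\]
By induction, $V_\ell\ge(1+\epsilon)\log_{L-\ell+1}n$ for $\ell\le L$ and large $n$. Finally $c^2\ge n^{1+\epsilon-o(1)}$, which contradicts \eqref{eq:c}.
\end{proof}

For Theorem \ref{thm:3}, let $P_v\sigma(h)=\E\,\sigma(h+\sqrt vZ)$. For $v>0$, the operator $P_v$ is injective on Lipschitz functions, by the Fourier transform, and maps them to entire functions. We study the equation
\begin{equation}\label{eq:fe}
\sigma(h)=c\,\E\,\sigma\big(\alpha(h+\sqrt vZ)+z\big)\qquad\text{for all }h\in\R,
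\end{equation}
with parameters $c,\alpha,v>0$ and $z\in\R$.

\begin{lemma}\label{lem:fe}
Let $\sigma$ be Lipschitz and not affine. Suppose that for arbitrarily large $v$ it satisfies \eqref{eq:fe}, with $c,\alpha,z$ depending on $v$. Then $\sigma$ is a sinusoid.
\end{lemma}

\begin{proof}
Fix one such equation. Suppose $\alpha\ne1$. After translating $\sigma$ we may take $z=0$. With $\mathcal S_\alpha\sigma(h)=\sigma(\alpha h)$, the equation reads $\sigma=cP_v\mathcal S_\alpha\sigma$. Note that $\mathcal S_\alpha P_v=P_{v/\alpha^2}\mathcal S_\alpha$.

If $\alpha<1$, iteration gives $\sigma=c^kP_{v_k}\mathcal S_{\alpha^k}\sigma$ with $v_k\ge v\alpha^{-2(k-1)}$. Putting $j$ derivatives on the Gaussian kernel gives $\|\sigma^{(j+1)}\|_\infty\le C_j(c\alpha^j)^k$. Choose $j$ with $c\alpha^j<1$ and let $k\to\infty$. Then $\sigma$ is a Lipschitz polynomial, hence affine, a contradiction. This case used only one equation.

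If $\alpha>1$, take a second equation whose variance $v'$ satisfies $t:=v'-v-v'/\alpha^2>0$. It shows that $\sigma=P_{v'}\chi$ for a Lipschitz, nonaffine $\chi$. The first equation becomes $P_{v'}\chi=cP_{v+v'/\alpha^2}\mathcal S_\alpha\chi$. Injectivity gives $P_t\chi=c\,\mathcal S_\alpha\chi$, that is, $\chi=c^{-1}P_{t\alpha^2}\mathcal S_{1/\alpha}\chi$. The previous case rules this out.

So $\alpha=1$, and the distributional Fourier transform of $\sigma$ is annihilated by $1-ce^{iz\omega-v\omega^2/2}$. The real zeros of this function lie in a set $\{\pm\omega_0\}$. Since $\sigma$ is not a polynomial, there are zeros and $\omega_0\ne0$. These zeros are simple, so $\sigma$ is a combination of $e^{\pm i\omega_0h}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
Fix $\tau$, and let $v=1/\lambda-1$ and $\kappa=p+2\tau f(\tau)$.

\emph{Sufficiency.}
Let $g$ be Gaussian, and let $\sigma$ be bounded and satisfy \eqref{eq:fe} with $z=0$. Scale the pruned matrix by $\alpha/\lambda$, the biases by $\alpha$ and the readout by $c$. Condition on a transcript as in the proof of Theorem \ref{thm:1}. The new preactivations are $\alpha(h_k+\zeta_k)$, where the variables $\zeta_k=\langle\xi,R(X_k)\rangle/(\lambda\sqrt n)$ are independent.

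All but $o(n)$ rows have $S_k\le n^{1/3}$. By Lemma \ref{lem:cf} and L\'evy's continuity theorem, the law of $\zeta_k$ tends to $N(0,v)$ in bounded Lipschitz distance, uniformly over those rows. For them, $c\,\E\sigma(\alpha(h_k+\zeta_k))=\sigma(h_k)+o(1)$. Since $\sigma$ is bounded and $\|a\|\le B\sqrt n$, the output error has mean $o(1)$ and variance $O(1/n)$.

A sinusoid of frequency $\omega$ satisfies \eqref{eq:fe} with $\alpha=1$, $z=0$ and $c=e^{v\omega^2/2}$. So (b) implies (a).

\emph{A training method with two steps.}
Now let $g$ be general. The analytic function $P_1\sigma$ is not a polynomial, so there is a point $\beta$ where neither it nor any of its derivatives vanishes. Freeze all biases at $\beta$, and from now on write $\sigma$ for $\sigma(\cdot+\beta)$. By Gaussian integration by parts, every coefficient $\sigma_j$ of $\sigma$ in the orthonormal Hermite basis is nonzero.

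Take $n$ even and orthogonal inputs $\xi_1,\xi_2$, and let $H_j=G\xi_j/\sqrt n$. From $a=0$, take one gradient step on the readout for the loss $-\Phi(\xi_1)$. Then take one on the matrix for the loss $-\Phi(\xi_2)$. The result is
\[
a=\sigma(H_1),\qquad\Delta=U\xi_2^\top/n,\qquad U=\sigma(H_1)\,\sigma'(H_2).
\]
This method has budget two. It satisfies \eqref{eq:train} by Bernstein's inequality and the law of large numbers. We test it on inputs $\xi$ with $\langle\xi,\xi_j\rangle/n\to\rho_j$, where $(\rho_1,\rho_2)$ is $(\rho,0)$ or $(0,\rho)$ and $\rho\in(-1,1)$.

\emph{The limit of the pruned network.}
The neurons are independent and identically distributed. Consider one of them, with initial row $(g_j)$, and drop its index. For fixed $\theta\in\R$ and a set $I$ of coordinates, the sum
\[
\frac1{\sqrt n}\sum_{j\in I}\xi_{2,j}\Big[T\big(g_j+\theta\xi_{2,j}/\sqrt n\big)-T(g_j)\Big]
\]
has mean $\kappa\theta|I|/n+o(1)$, because $\frac d{dy}\E T(g+y)|_{y=0}=\kappa$. Its variance is $O(n^{-1/2})$. The sum is nondecreasing in $\theta$, so the approximation by $\kappa\theta|I|/n$ holds in probability uniformly on compact sets. We may therefore substitute the tight random value $\theta=U$. Taking $I=\{j:\xi_j=\xi_{2,j}\}$ and its complement gives
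\begin{equation}\label{eq:row}
\frac1{\sqrt n}\sum_j\xi_jT\big(g_j+U\xi_{2,j}/\sqrt n\big)=\frac1{\sqrt n}\sum_j\xi_jT(g_j)+\kappa\rho_2U+o_P(1).
\end{equation}

We also need a moment bound. On the event $m-1\le|U|<m$, the two sums in \eqref{eq:row} differ by at most
\[
m+\frac{2\tau}{\sqrt n}\,\#\big\{j:\big||g_j|-\tau\big|\le m/\sqrt n\big\}.
\]
The count is binomial with mean $O(m\sqrt n)$, so this bound has $L^8$ norm $O(m)$. Also $U$ has exponential tails, uniformly in $n$. Applying Cauchy--Schwarz and summing over $m\ge1$ bounds the fourth moment of the left side of \eqref{eq:row}. Each neuron's term in the average therefore has bounded second moment.

By the central limit theorem,
\[
\Big(H_1,\ H_2,\ \frac1{\sqrt n}\sum_j\xi_jg_j,\ \frac1{\sqrt n}\sum_j\xi_jT(g_j)\Big)\ \Longrightarrow\ \big(Z_1,\ Z_2,\ H,\ \lambda(H+\sqrt vZ)\big).
\]
Here $Z_1,Z_2,H$ are jointly Gaussian with unit variances, $\E Z_1Z_2=0$, $\E Z_jH=\rho_j$, and $Z$ is independent of them. Let the matrix, bias and readout scalars be $\alpha/\lambda$, $c'$ and $c$. Let $\psi$ be the right side of \eqref{eq:fe} with $z=(c'-1)\beta$, and let $\bar U=\sigma(Z_1)\sigma'(Z_2)$. The law of large numbers now gives, in probability,
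\[
\Phi(\xi)\to\E\big[\sigma(Z_1)\,\sigma(H+\rho_2\bar U)\big],\qquad
\widehat\Phi(\xi)\to\E\big[\sigma(Z_1)\,\psi\big(H+\tfrac\kappa\lambda\rho_2\bar U\big)\big].
\]

\emph{Necessity.}
Suppose the scalars are lossless, so that these limits agree. At $(\rho,0)$ this says $\sum_j\sigma_j(\psi_j-\sigma_j)\rho^j=0$ for all $\rho$. Every $\sigma_j$ is nonzero, so $\psi=\sigma$. Thus \eqref{eq:fe} holds and $\sigma$ is entire.

At $(0,\rho)$, write $H=\rho Z_2+\sqrt{1-\rho^2}Z_3$ with $Z_3$ independent, and differentiate both limits at $\rho=0$. The first derivative is $\E[\sigma(Z)^2]\,(\E\sigma'(Z))^2$, which is nonzero because $\sigma_1\ne0$. The second is $\kappa/\lambda$ times this. Hence $\kappa=\lambda$.

Under (a), both conclusions hold for all $\tau\in(0,A)$. As $\tau\uparrow A$ we have $v\to\infty$, so $\sigma$ is a sinusoid by Lemma \ref{lem:fe}. The equation $\kappa=\lambda$ reads
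\[
\tau f(\tau)=\int_\tau^\infty(t^2-1)f(t)\,dt .
\]
It makes $f$ differentiable on $(0,A)$ with $f'(\tau)=-\tau f(\tau)$. So $f$ is a positive multiple of $e^{-\tau^2/2}$ there. If $A$ were finite, only the right side would tend to zero as $\tau\uparrow A$. Hence $A=\infty$, and (b) holds.

\emph{The error function.}
We have
\[
\E\erf\big(\alpha(h+\sqrt vZ)+z\big)=\erf\Big(\frac{\alpha h+z}{\sqrt{1+2\alpha^2v}}\Big).
\]
For a translate of $\erf$, equation \eqref{eq:fe} therefore forces $\alpha^2=1+2\alpha^2v$, and so $v<1/2$. Conversely, if $v<1/2$, the sufficiency argument applies with $\alpha=(1-2v)^{-1/2}$ and $c=1$. The condition $v<1/2$ is $\lambda>2/3$.
\end{proof}

\end{document}
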